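# COUNTING THE UNOBSERVED PARTICLES OF A MEAN-FIELD SYSTEM FROM ONE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** One particle of a system of $N$ diffusions in mean-field interaction is observed in equilibrium on $[0,T]$. The number $N$ and both potentials are unknown. We show that $N$ can be estimated without a parametric model, and we find the observation time that this requires. For confined attractive systems with a uniform log-Sobolev inequality, an estimator with $\widehat N/N\to1$ exists if and only if $T/N^2\to\infty$. Without confinement, and at the critical point of Dawson's model, the threshold drops to $\sqrt N$. The lower bounds hold even when the potentials are known. The estimators rest on a sum rule: the slow part of the relaxation spectrum of one particle has weight $1/N$, whatever the potentials. Below the thresholds, the trajectory cannot be distinguished from a stationary McKean-Vlasov diffusion.

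**MSC2020 subject classifications:** 62M05, 62M15, 62G20, 60J60, 60K35.

**Keywords and phrases:** Interacting particle systems, McKean-Vlasov equations, Partial observation, Population size, Propagation of chaos, Long time asymptotics.

## 1. Introduction

Diffusions in mean-field interaction go back to McKean [22]. They serve as models for granular media, swarms, neurons and financial agents. Their statistical study has two branches. In the first, every particle is observed (see *e.g.* [17], [9]). In the second, only one or a few are. Genon-Catalot and Larédo [13] represent the observed particle by a stationary McKean-Vlasov diffusion and estimate its drift parameters at rate $\sqrt T$. The papers [24], [25], [26] work with the finite system and control the error caused by its finite size.

An observer who sees one particle usually does not know $N$, and so cannot tell whether the limit model is appropriate. We ask whether the trajectory itself reveals $N$, and after how long. Consider, in $\mathbb R^d$,

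$$dX^i_t=-\nabla V(X_t^i)dt-\frac1N\sum_{j=1}^N\nabla W(X^i_t-X^j_t)dt+\sqrt2\,dB^i_t,\qquad 1\le i\le N.\tag{1}$$

The diffusion coefficient can be read from the quadratic variation, so we have normalized it by a time change. We observe $X=X^1$ on $[0,T]$. The limit model, studied in [13] for $d=1$, is the stationary diffusion

$$dY_t=-\nabla U(Y_t)dt+\sqrt2\,dB_t,\qquad U=V+W\star\pi,\qquad Y_0\sim\pi\propto e^{-U}.\tag{2}$$

We find a horizon $T_N$ with three properties. If $T/T_N\to\infty$, an estimator which uses neither $V$ nor $W$ satisfies $\widehat N/N\to1$. If $T=O(T_N)$, no estimator does, even with known potentials. If $T=o(T_N)$, the laws of $X$ and $Y$ merge in total variation.

| System | $T_N$ |
|---|---|
| Confined and attractive, with a uniform log-Sobolev inequality | $N^2$ |
| $V\equiv0$ and $W$ uniformly convex | $\sqrt N$ |
| Dawson's model [6] at its critical point | $\sqrt N$ |

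For smooth potentials and non-constant $W$, the first two lines contain the two classes treated in [13].

The first line is the main result. To see the difficulty, note that the size of the deviation from (2) cannot by itself give $N$: a few weakly coupled neighbours may disturb the particle as much as many strongly coupled ones. We therefore need a quantity that does not depend on the coupling. By exchangeability, the collective modes of (1) carry exactly the fraction $1/N$ of the Dirichlet energy of any function of one particle. In an attractive system, one of these modes is slower than all individual modes, so it can be isolated. Its weight must then be measured next to individual modes that are $N$ times heavier. We do this with a control variate selected by the data.

Inferring the size of a system from a few of its units has been considered in physics. Haehne *et al.* [15] use a rank criterion on many transient trajectories. The closest work is that of De Lellis and Porfiri [7], who read the size of a Vicsek flock from the diffusion of the heading of one unit. Our estimator for $V\equiv0$ uses the same idea, combined with local averaging as in [16]. That idea needs a conserved quantity, which confined systems lack. For a critical two-state Curie-Weiss network, Wang *et al.* [27] split the autocorrelation of one spin into a fast part and a weak slow tail, in order to estimate an external field. We know of no earlier nonparametric estimator of $N$ for confined systems, and of no matching lower bound.

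Our estimator also borrows from spectral methods for diffusions [14] and from one-sided inference [10]. Our lower bound is a propagation of chaos estimate. The order $N^{-2}$ in relative entropy is due to Lacker [18] for fixed horizons, and time-uniform bounds for marginals are given in [19], [1]. Here we need, and prove, the bound $C(1+T)/N^2$ on path space for every $T$, with no smallness condition on $W$.

Section 2 gives the assumptions and the sum rule. Section 3 contains the lower bounds (Theorem 1), the weight of the slow spectrum (Theorem 2) and the estimators (Theorems 3 and 4). Examples are in Section 4, the main lemmas in Section 5 and concluding remarks in Section 6. Section 7 is an appendix of standard tools. The proofs occupy Sections 8 to 10.

## 2. Assumptions and preliminaries

Constants $c,C>0$, and those implied by $\lesssim$, never depend on $N$ or on time. We write $\|\cdot\|_p$ for $L^p$ norms of random variables and $\mathbf X=(X^1,\dots,X^N)$. For a configuration $(x_1,\dots,x_N)$, set

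$$\mathcal V_N=\sum_iV(x_i)+\frac1{2N}\sum_{i,j}W(x_i-x_j),\qquad \mu=\frac1N\sum_i\delta_{x_i},\qquad \nu=\mu-\pi,\qquad \phi=\nabla W\star\nu(x_1).$$

Thus the drift of $X$ is $-\nabla U(X_t)-\phi(\mathbf X_t)$. For $f:\mathbb R^d\to\mathbb R$, put $f_1=f(x_1)$ and $\bar f=\mu(f)$. The centre of mass is $\bar x$. We always assume:

- **[H1]** $V$ and $W$ are $C^\infty$, each of their derivatives has polynomial growth, and their Hessians are bounded below. $W$ is even. If $d\ge2$, $\nabla^2W$ is bounded.

The initial law $G_N$ of $\mathbf X$ is given by one of the following assumptions.

- **[H2] (confined case)** The probability measures $G_N\propto e^{-\mathcal V_N}$ satisfy a log-Sobolev inequality (LSI) with a constant independent of $N$. The equation $\pi\propto e^{-V-W\star\pi}$ has a solution with all moments.
- **[H3] (free case)** $V\equiv0$ and $\nabla^2W\ge c$. The law $\pi$ is the centred invariant law [21], and $G_N\propto e^{-\mathcal V_N-N|\bar x|^2/2}$.
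- **[H4] (critical case)** $d=1$, $V$ is an even quartic polynomial with positive leading coefficient, and $W=\beta x^2/2$. The law $\pi\propto e^{-V-\beta x^2/2}$ satisfies $\beta\pi(x^2)=1$, and $G_N\propto e^{-\mathcal V_N}$.

Let $\pi^N$ be the law of $X_0$. In all three cases $\pi$ satisfies an LSI. Under [H2] this follows from $\pi^N\to\pi$ (Lemma 1). In the other cases, $U$ is a bounded perturbation of a uniformly convex function.

Under [H3], the centre of mass is a Brownian motion with variance $2/N$ per unit time. The positions relative to it form an independent stationary reversible process with spectral gap at least $c$.

Under [H2] or [H4], $\mathbf X$ is stationary and reversible. Let $\mathcal L$ be its generator, $\mathcal P_t$ its semigroup and $\Pi$ the spectral resolution of $-\mathcal L$. Its Dirichlet form is $\mathcal E(F,F')=G_N(\nabla F\cdot\nabla F')$, and $\mathcal E(F)=\mathcal E(F,F)$. Define $\Sigma^{f,g}(I)=\mathcal E(\Pi(I)f_1,g_1)$ and $\Sigma^f=\Sigma^{f,f}$. These measures are determined by the law of $X$, because

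$$\operatorname{Cov}(f(X_0),g(X_t))=\int\lambda^{-1}e^{-\lambda t}\,\Sigma^{f,g}(d\lambda).\tag{3}$$

Let $\ell_N$ be the infimum of $\mathcal E(F)/\|F\|_2^2$ over functions that change sign when $x_1$ and $x_2$ are exchanged.

**Proposition 1 (sum rule).** *Assume [H2] or [H4], and let $f$ be Lipschitz. Then*

$$\Sigma^f(I)=\mathcal E(\Pi(I)\bar f)+\mathcal E(\Pi(I)(f_1-\bar f)).$$

*The first measure on the right has total mass $\pi^N(|\nabla f|^2)/N$. The second is carried by $[\ell_N,\infty)$.*

Two operators describe the limit. Let $L=\Delta-\nabla U\cdot\nabla$. Let $\mathbb H$ be $H^1(\pi)$ modulo constants, with norm $|f|_{\mathbb H}=\pi(|\nabla f|^2)^{1/2}$. The operator $A_0=-L$ is self-adjoint on $\mathbb H$. Put

$$Kf(x)=\int\nabla W(x-y)\cdot\nabla f(y)\,\pi(dy),\qquad A=A_0-K.$$

We have

$$\langle g,Kf\rangle_{\mathbb H}=\iint\nabla g(x)^\top\nabla^2W(x-y)\nabla f(y)\,\pi(dx)\pi(dy).\tag{4}$$

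Hence $K$ is bounded and symmetric, and $A$ is self-adjoint on the domain of $A_0$. The operator $A$ governs the linearized McKean-Vlasov equation. Let $\lambda_0=\inf\operatorname{spec}A_0$ be the individual relaxation rate and $\lambda_*=\inf\operatorname{spec}A$ the collective one. We call the system *attractive* if

- **[A]** $\lambda_*<\lambda_0$.

Some assumption of this kind is needed, since $N$ is not identifiable when $W=0$.

**Proposition 2.** *Under [H2], $\lambda_0$ is an eigenvalue of $A_0$. Condition [A] holds in each of the following cases:*

1. *$d=1$ and $W$ is convex and not constant;*
2. *$W\ne0$ is a Schwartz function with nonpositive Fourier transform.*

## 3. Estimation results

Let $P_N^T$ and $Q^T$ be the laws of $X$ and $Y$ on $[0,T]$. Limits are taken along arbitrary sequences $(N,T)$ with $N\to\infty$, the potentials being fixed.

### 3.1. Lower bounds

Set $T_N=N^2$ under [H2], and $T_N=\sqrt N$ under [H3] or [H4].

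**Theorem 1.** *The relative entropy satisfies*

$$\mathrm{KL}(P_N^T|Q^T)\lesssim\begin{cases}(1+T)/N^2&\text{under [H2]},\\ (1+T)^2/N&\text{under [H3], for }T\le N,\\ (1+T)/\sqrt N&\text{under [H4]}.\end{cases}$$

*For every $a>0$ there is $\varepsilon>0$ such that, for large $n$ and all $T\le aT_n$,*

$$\inf_{\widehat N}\ \max_{n\le N\le2n}P_N^T\big(|\widehat N/N-1|>\varepsilon\big)\ge\frac12.$$

*The infimum is over all estimators, including those which use $V$ and $W$.*

By Pinsker's inequality, $\|P^T_N-Q^T\|_{TV}\to0$ when $T=o(T_N)$. On such horizons, the limit theorems of [13] therefore remain true for one particle of the finite system.

### 3.2. The weight of the slow spectrum

Define

$$w_N(\ell)=\sup\big\{\Sigma^f([0,\ell]):f\in C_c^\infty,\ \pi^N(|\nabla f|^2)\le1\big\}.$$

By (3), this is a functional of the two-time distributions of $X$.

**Theorem 2.** *Assume [H2] and [A], and let $\lambda_*<\ell<\lambda_0$. Then $w_N(\ell)\le1/N$ for large $N$, and $Nw_N(\ell)\to1$.*

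### 3.3. The estimator in the confined case

One could try to read $w_N$ from (3) at lags so long that the individual modes have died out. Such lags have order $\log N$, and the signal would then have lost a power of $N$. To reach the threshold $N^2$, we cancel the individual modes at bounded lags.

Set

$$\widehat\pi(f)=\frac2T\int_0^{T/2}f(X_s)ds,\qquad \widehat C_t(f,g)=\frac2T\int_0^{T/2}f(X_s)g(X_{s+t})ds.$$

Let $\|\cdot\|_S$ be the norm of the Sobolev space $H^{d+1}(\mathbb R^d)$. We estimate $\lambda_0$ by

$$\widehat\lambda=\inf\Big\{\frac{\widehat\pi(|\nabla f|^2)}{\operatorname{Var}_{\widehat\pi}f}:\ \operatorname{Var}_{\widehat\pi}f>\frac12,\ \|f\|_S\le T^{1/8}\Big\}.$$

Fix a probability density $\kappa_0\in C_c^\infty(0,1)$. A *probe* $\tau=(h,f,b,r,\kappa)$ consists of functions $h,f\in H^{d+1}(\mathbb R^d)$, numbers $b\in\mathbb R$ and $r\in(0,1)$, and a kernel $\kappa=\sum_{i=0}^na_i\kappa_0(\cdot-i)$ with $n+1\le T/2$. We require that

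$$\widetilde\kappa(\lambda):=\int e^{-\lambda t}\kappa(t)dt\le\mathbf 1_{[b-r,b+r]}(\lambda)\qquad\text{for all }\lambda\ge0.\tag{5}$$

The size of the probe is $|\tau|=1+|b|+n+\sum|a_i|+\|h\|_S+\|f\|_S$. With $D=\partial_t-b$, define

$$\widehat\Gamma(\tau)=\int\Big[\kappa'(t)\widehat C_t(h,h)+2D\kappa'(t)\,\widehat C_t(f,h)+D^2\kappa'(t)\,\widehat C_t(f,f)\Big]dt,$$

$$v(\tau)=\widehat\Gamma(\tau)-|\tau|^{14}T^{-1/2}.$$

The statistic $\widehat\Gamma(\tau)$ measures the spectral weight of $h$ near $b$, and $f$ is the control variate. Put $\delta(v)=1/\log\log(3+1/v)$. A probe is *admissible* if

$$v(\tau)>0,\qquad \widehat\pi(|\nabla h|^2)^{1/2}+r\,\widehat\pi(|\nabla f|^2)^{1/2}<1,\qquad b+r<\widehat\lambda-\delta(v(\tau)).\tag{6}$$

The estimator is

$$\widehat N=1/\sup\{v(\tau):\tau\text{ admissible}\}.\tag{7}$$

Here and below, an estimator is set to $1$ when its definition fails. The inequalities in (6) are strict, so the supremum may be taken over a countable dense set of probes and is measurable. No constant in this construction depends on $N$, $V$ or $W$.

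**Theorem 3.** *Assume [H2] and [A]. If $T/N^2\to\infty$, then $\widehat N/N\to1$ in probability.*

### 3.4. The free and critical cases

In these cases the collective mode survives for a time of order at least $\sqrt N$, so long lags can be used. Let $\mathcal U$ be the set of powers of two in $[\log^2T,T/12]$. For $u\in\mathcal U$, put $n_u=\lfloor T/u\rfloor-6$ and

$$S_i=\int_{iu}^{(i+1)u}f(X_s)ds,\qquad \widehat\epsilon_u(f)=\frac1{4u^3n_u}\sum_{i=0}^{n_u-1}(S_{i+6}-S_i)(S_{i+4}-S_{i+2}).\tag{8}$$

In the free case, take for $f$ the first coordinate. Let $\widehat u$ be the smallest $u\in\mathcal U$ with $\widehat\epsilon_u(f)\ge u^{-2}$. Let $\widehat N_{\rm free}$ be the integer nearest to $1/\widehat\epsilon_{\widehat u}(f)$.

In the critical case, fix a sequence $(g_j)_{j\ge1}$ in $C_c^\infty(\mathbb R)$, dense in it for the $C^1$ norm, with $\|g_j\|_{C^2}\le j$. Put $p_{j,u}=2^ju^{-2}(u/T)^{1/4}$ and

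$$1/\widehat N_{\rm crit}=\max\big\{\widehat\epsilon_u(g_j)-p_{j,u}:\ u\in\mathcal U,\ j\le\log T,\ \widehat\pi(g_j'^2)\le1\big\}.$$

**Theorem 4.** *Let $T/\sqrt N\to\infty$.*

1. *Under [H3], $\widehat N_{\rm free}/N-1=O_P(N^{1/4}T^{-1/2})$. If $T/N^{5/2}\to\infty$, then $\mathbb P(\widehat N_{\rm free}=N)\to1$.*
2. *Under [H4], if also $\log T\le N^{1/5}$, then $\widehat N_{\rm crit}/N\to1$ in probability.*

## 4. Examples

**Example 1.** Let $d=1$, $V=\alpha x^2/2$ and $W=\beta x^2/2$, with $\alpha,\beta>0$. In the limit model only $\alpha+\beta$ is identifiable [13, Example 1]. For the finite system and $f(x)=x$,

$$\Sigma^f=\frac1N\delta_\alpha+\Big(1-\frac1N\Big)\delta_{\alpha+\beta}.$$

The positions of the atoms depend on the potentials, but their masses do not. Theorem 2 extends this fact to nonlinear systems.

**Example 2.** Let $d=1$ and $V''\ge c$, and let $W$ be convex and not constant, as in the confined class of [13]. The Bakry-Émery criterion gives the LSI in [H2], and Proposition 2 gives [A]. The threshold is $N^2$. For $V\equiv0$ and $W'(x)=\beta_1x+\beta_3x^3$, with $\beta_1>0$ and $\beta_3\ge0$ [13, Example 3], it is $\sqrt N$. The two classes share the same $\sqrt T$ theory in the limit model, but that model describes a real particle over very different horizons.

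**Example 3.** In Dawson's model, $V=\alpha(x^4/4-x^2/2)$ and $W=\beta x^2/2$, with $\alpha,\beta>0$. Let $\pi$ be the symmetric invariant law. If $\beta\pi(x^2)<1$, then [H2] holds by [3, Corollary 1.4], and [A] holds by Proposition 2. The threshold is thus $N^2$ throughout the high-temperature phase, and $\sqrt N$ at the critical point.

**Example 4.** In any dimension, let $\nabla^2V\ge\alpha$ and $W=-\gamma e^{-|x|^2/2}$, with $0<\gamma<\alpha$. Then $\nabla^2\mathcal V_N\ge\alpha-\gamma$, and Proposition 2 applies. The threshold is $N^2$.

## 5. Main lemmas

Static expectations are taken under $G_N$, and $\mathcal W_2$ is the Wasserstein distance.

**Lemma 1.** *Assume [H2] or [H3]. Each moment of $\pi^N$ is bounded in $N$, and $\mathcal W_2(\pi^N,\pi)\lesssim N^{-1/2}$. If $|\nabla f|\le(1+|x|)^q$, then $\|\nu(f)\|_p\le C_{p,q}N^{-1/2}$. If $g$ is smooth and all its derivatives have polynomial growth, then $\|\int g(x_1,y)\nu(dy)\|_p\le C_{p,g}N^{-1/2}$. Under [H2], every density $\rho$ with all moments satisfies*

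$$\mathcal W_2(\rho,\pi)\lesssim\|\nabla\log\rho+\nabla V+\nabla W\star\rho\|_{L^2(\rho)}.\tag{9}$$

**Lemma 2.** *Assume [H2]. For $h\in C_c^\infty$ and $b\in\mathbb R$,*

$$N\mathcal E(\bar h)\to|h|_{\mathbb H}^2,\qquad N\mathcal E((\mathcal L+b)\bar h)\to|(A-b)h|^2_{\mathbb H}.$$

*If [A] holds, then for every $\eta>0$ there is $f\in C_c^\infty$ such that, with $h=(L+\lambda_*)f$,*

$$|h|_{\mathbb H}=1,\qquad|(A-\lambda_*)h|_{\mathbb H}\le\eta,\qquad|f|_{\mathbb H}\le(\lambda_0-\lambda_*)^{-1}.$$

**Lemma 3.** *Under [H2], $\ell_N\ge\lambda_0-CN^{-1/6}$.*

Let $(\mathcal F_t)$ be the filtration of $X$, and set $\widehat\phi_t=\mathbb E[\phi(\mathbf X_t)|\mathcal F_t]$. The force $\phi$ has order $N^{-1/2}$. The next lemma shows that the part of it which can be predicted from $X$ is much smaller, however long $X$ is observed.

**Lemma 4.** *Under [H2], $\sup_{t\ge0}\|\widehat\phi_t\|_2\lesssim1/N$.*

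**Lemma 5.** *Assume [H2] and $T\ge N$. There is a random variable $\Omega\ge0$, with $\mathbb E\Omega\lesssim1$, such that for all probes each of $\widehat\Gamma(\tau)$, $\widehat\pi(|\nabla h|^2)$ and $\widehat\pi(|\nabla f|^2)$ is within $\Omega|\tau|^7T^{-1/2}$ of its mean. Moreover, $\widehat\lambda\to\lambda_0$ in probability, and $\mathbb P(\widehat\lambda\le\lambda_0+(\log N)^{-c})\to1$.*

**Lemma 6.** *Assume [H4]. The spectral gap of $-\mathcal L$ is at least $c/\sqrt N$, and $\ell_N\ge c$. We have $\pi^N\to\pi$ weakly, $\|\bar x\|_4\lesssim N^{-1/4}$, and $\|\bar f-\mathbb E\bar f\|_8\lesssim N^{-1/4}\|f'\|_\infty$. There is a smooth non-constant Lipschitz function $\psi$ with $\|\mathcal L\bar\psi\|_2^2\lesssim N^{-3/2}$.*

The order of the critical gap is known [23]. We include a short proof, based on the decomposition used in [3].

## 6. Concluding remarks

In the three regimes above, the size of the population becomes estimable at the horizon where the McKean-Vlasov description ends. No separate estimate of the interaction is needed.

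Several questions are not settled here. In the confined case we obtain the exact threshold for consistency, but not the optimal rate beyond it. Theorem 1 covers repulsive interactions, whereas Theorem 3 needs [A]. Coexisting phases and discrete observations are not treated. Finally, (7) is designed to attain the threshold, and we make no claim about its numerical performance.

## 7. Appendix

**(a) Functional inequalities** [2]. An LSI implies Gaussian tails, hypercontractivity and a Poincaré inequality. By the Otto-Villani theorem, it also bounds $\mathcal W_2^2$ by a constant times the relative Fisher information. A Poincaré inequality with constant $\theta$ gives $\|F-\mathbb EF\|_p\le C_p\sqrt\theta\,\|\nabla F\|_p$ for $p\ge2$. For the associated stationary diffusion, functionals of time intervals at distance $t$ have correlation at most $e^{-t/\theta}$ in absolute value. All constants are independent of the dimension.

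**(b) Entropy.** Consider a well-posed equation with noise $\sqrt2\,dB$, and a process whose drift differs from the drift of that equation by an adapted process $\gamma$. By Girsanov's theorem and localization, the relative entropy of the law of the process with respect to that of the solution is at most the initial relative entropy plus $\frac14\mathbb E\int_0^T|\gamma_t|^2dt$.

**(c) Filtering** [12]. Let $M$ be a martingale with all moments, with $d\langle M,B^1\rangle_s=\zeta_sds$. Let hats denote conditional expectations given $\mathcal F_s$, and let $\mathcal I$ be the innovation Brownian motion. Then

$$d\widehat M_s=\Big(\widehat\zeta_s-2^{-1/2}\operatorname{Cov}(M_s,\phi(\mathbf X_s)|\mathcal F_s)\Big)\cdot d\mathcal I_s.$$

**(d) Cores** [5]. Every power of $L$ is essentially self-adjoint on $C_c^\infty\subset L^2(\pi)$. The same holds for $\mathcal L$ in $L^2(G_N)$.

**(e) Additive functionals.** Let $\xi$ be a stationary reversible Markov process with semigroup $\mathcal P_t$. If $F$ has spectrum in $[1/\theta,\infty)$ and $\|F\|_8\le a$, then

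$$\|\mathcal P_tF\|_4\le ae^{-t/(3\theta)},\qquad\Big\|\int_0^uF(\xi_s)ds\Big\|_4\lesssim a\sqrt{\theta u}.\tag{10}$$

The first bound follows by interpolation. The second is clear for $u\le\theta$. For $u>\theta$, let $g=\int_0^\infty\mathcal P_tFdt$. Then $g(\xi_u)+\int_0^uF(\xi_s)ds$ is a martingale. Its increments over intervals of length at most $\theta$ are $O(a\theta)$ in $L^4$, and Burkholder's inequality gives the bound.

**(f) Evaluation at a random point.** Let $g$ be a random smooth function with $\|\partial^\alpha g(x)\|_p\le a(1+|x|)^q$ for $|\alpha|\le d$. Let $Z$ be a random vector with bounded moments, possibly dependent on $g$. Then $\|g(Z)\|_{p'}\lesssim a$ for $p'<p$. Indeed, Sobolev's inequality on unit balls gives, with $m=q+d+1$,

$$|g(z)|\lesssim(1+|z|)^m\sum_{|\alpha|\le d}\int|\partial^\alpha g(x)|(1+|x|)^{-m}dx,$$

and we apply Hölder's inequality.

## 8. Proofs of Section 2

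**Proof of Proposition 1.** Averaging over permutations is an orthogonal projection which commutes with $\mathcal L$ and maps $f_1$ to $\bar f$. This gives the decomposition. The first measure has mass $\mathcal E(\bar f)=N^{-2}\sum_i\mathbb E|\nabla f(x_i)|^2$. Next,

$$f_1-\bar f=N^{-1}\sum_j(f(x_1)-f(x_j)),$$

and each term changes sign under a transposition. The functions that change sign under a given transposition form an invariant subspace, on which $-\mathcal L\ge\ell_N$. $\square$

**Proof of Proposition 2.** By the LSI, bounded subsets of $H^1(\pi)$ are uniformly square integrable. With Rellich's theorem, this makes the embedding in $L^2(\pi)$ compact. So $\lambda_0$ has a smooth centred eigenfunction $e$. It suffices to show that $\langle e,Ke\rangle_{\mathbb H}>0$.

In case 1, replacing $e$ by a primitive of $|e'|$ preserves the energy and does not decrease the variance. We may thus take $e$ nondecreasing. Then $\pi(x)e'(x)=\lambda_0\int_x^\infty e\,d\pi>0$, and (4) is positive.

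In case 2, let $\mathscr F$ be the Fourier transform. Since $\operatorname{div}(\pi\nabla e)=-\lambda_0e\pi$, the quantity (4) with $f=g=e$ is a positive multiple of $-\int\mathscr FW\,|\mathscr F(e\pi)|^2$. As $\pi$ has Gaussian tails, $\mathscr F(e\pi)$ is analytic. It is not identically zero, so it is nonzero almost everywhere. $\square$

## 9. Proofs of Section 3

### 9.1. Proofs of Sections 3.1 and 3.2

**Proof of Theorem 1.** In its own filtration, $X$ has drift $-\nabla U(X_t)-\widehat\phi_t$. Under [H2] or [H4], integration by parts gives $\nabla\log(\pi^N/\pi)(X_0)=-\widehat\phi_0$. By (b) and the LSI for $\pi$,

$$\mathrm{KL}(P_N^T|Q^T)\lesssim\|\widehat\phi_0\|_2^2+\int_0^T\|\widehat\phi_t\|_2^2dt.\tag{11}$$

Under [H2], apply Lemma 4. Under [H4], $\phi=-\beta\bar x$, and we apply Lemma 6.

Under [H3], (11) holds with the additional term $\|\bar x\|_2^2=d/N$. Let $z_t$ be the displacement of the centre of mass on $[0,t]$. The configuration $\mathbf X'_t=(X_t^i-z_t)_i$ has law $G_N$, and

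$$\phi(\mathbf X_t)=\phi(\mathbf X_t')+\nabla W\star\pi(X_t-z_t)-\nabla W\star\pi(X_t).$$

Since $\|z_t\|_p\lesssim\sqrt{t/N}$, Lemma 1 gives $\|\phi(\mathbf X_t)\|_2^2\lesssim(1+t)/N$ for $t\le N$. This proves the entropy bounds.

For $T\le aT_n$ and $n\le N\le2n$, the entropy is therefore at most a constant $C_a$. Take $N_i=n+\lfloor in/k\rfloor$ for $1\le i\le k$, and $\varepsilon=1/(5k)$. For large $n$, the events $E_i=\{|\widehat N/N_i-1|\le\varepsilon\}$ are disjoint. One of them has $Q^T(E_i)\le1/k$. The entropy inequality then gives

$$P^T_{N_i}(E_i)\le(C_a+\log2)/\log k,$$

which is at most $1/2$ for a suitable fixed $k$. $\square$

**Proof of Theorem 2.** By Lemma 3, $\ell<\ell_N$ for large $N$. Proposition 1 then gives $w_N(\ell)\le1/N$. Conversely, take $h$ from Lemma 2. By Chebyshev's inequality for the spectral measure of $\bar h$,

$$N\Sigma^h([0,\ell])\ge N\mathcal E(\bar h)-\frac{N\mathcal E((\mathcal L+\lambda_*)\bar h)}{(\ell-\lambda_*)^2}\ge1-\frac{\eta^2}{(\ell-\lambda_*)^2}-o(1).$$

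Also $\pi^N(|\nabla h|^2)\to1$. Let $\eta\to0$. $\square$

### 9.2. Proof of Theorem 3

*Step 1: the mean of a probe.* The Laplace transform of $D^k\kappa'$ is $\lambda(\lambda-b)^k\widetilde\kappa(\lambda)$. It vanishes at $0$, so products of means do not contribute to $\mathbb E\widehat\Gamma(\tau)$. By (3),

$$\mathbb E\widehat\Gamma(\tau)=\int\widetilde\kappa\,dM_\tau,\qquad M_\tau=\Sigma^h+2(\lambda-b)\Sigma^{f,h}+(\lambda-b)^2\Sigma^f.\tag{12}$$

The measure $M_\tau$ is positive, because for bounded $I$

$$M_\tau(I)=\mathcal E\big(\Pi(I)h_1-(\mathcal L+b)\Pi(I)f_1\big).\tag{13}$$

If $\sup I<\ell_N$, Proposition 1 allows us to replace $h_1,f_1$ by $\bar h,\bar f$ in (13).

*Step 2: no admissible probe exceeds $1/N$ by much.* By Lemmas 3 and 5, the event $\{\widehat\lambda-\delta(1/N)<\ell_N\}$ has probability tending to one. On this event, consider an admissible probe with $v(\tau)>1/N$. Since $\delta$ is increasing, (6) gives $b+r<\ell_N$.

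Put $z=\Omega|\tau|^7T^{-1/2}$. By (5), (12), (13), and then by (6) and Lemma 5,

$$\mathbb E\widehat\Gamma(\tau)\le M_\tau([b-r,b+r])\le\big(\mathcal E(\bar h)^{1/2}+r\,\mathcal E(\bar f)^{1/2}\big)^2\le\frac{(1+2\sqrt z)^2}N.$$

Fix $\varepsilon>0$. For $N\ge4(1+1/\varepsilon)$, the right side is at most $(1+\varepsilon)/N+z$. Therefore

$$v(\tau)\le\frac{1+\varepsilon}N+\frac{2\Omega|\tau|^7-|\tau|^{14}}{\sqrt T}\le\frac{1+\varepsilon}N+\frac{\Omega^2}{\sqrt T}.$$

This bound does not depend on $\tau$, and its last term is $o_P(1/N)$.

*Step 3: one fixed probe nearly attains $1/N$.* Let $\varepsilon<1/10$, $b=\lambda_*$ and $r=\varepsilon\min(1,\lambda_0-\lambda_*)$. After rescaling, Lemma 2 provides $f\in C_c^\infty$ and $h=(L+b)f$ with

$$|h|_{\mathbb H}=1-2\varepsilon,\qquad|(A-b)h|_{\mathbb H}\le\varepsilon r,\qquad r|f|_{\mathbb H}\le\varepsilon.$$

With this choice the terms of order one cancel:

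$$F:=h_1-(\mathcal L+b)f_1=\nabla f(x_1)\cdot\phi.$$

Lemma 1 gives $\|\nabla_1F\|_2=O(N^{-1/2})$. For $j\ge2$, we have $\nabla_jF=-N^{-1}\nabla^2W(x_1-x_j)\nabla f(x_1)$. Hence the total mass of $M_\tau$ satisfies

$$M_\tau([0,\infty))=\mathcal E(F)\le C_f/N.\tag{14}$$

Let $J=[b-r/2,b+r/2]$, which lies below $\ell_N$ for large $N$. By (13), the triangle inequality and Lemma 2,

$$M_\tau(J)^{1/2}\ge\mathcal E(\bar h)^{1/2}-\frac2r\mathcal E((\mathcal L+b)\bar h)^{1/2}-\frac r2\mathcal E(\bar f)^{1/2}\ge\frac{1-5\varepsilon}{\sqrt N}$$

for large $N$.

We now choose $\kappa$, on which $M_\tau$ does not depend. Take a continuous $\chi$ with $\mathbf 1_J\le\chi\le\mathbf 1_{[b-r,b+r]}$. As a function of $e^{-\lambda}$, the ratio $\chi/\widetilde\kappa_0$ is continuous on $[0,1]$. By the Weierstrass theorem, a polynomial $\sum a_ie^{-i\lambda}$ lies between $\chi/\widetilde\kappa_0-\varepsilon/C_f$ and $\chi/\widetilde\kappa_0$. The corresponding kernel satisfies $\chi-\varepsilon/C_f\le\widetilde\kappa\le\chi$, so (5) holds. By (12) and (14),

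$$(1-5\varepsilon)^2-\varepsilon\le N\,\mathbb E\widehat\Gamma(\tau)\le C_f.$$

This probe depends on neither $N$ nor $T$. Lemma 5 therefore gives $v(\tau)=\mathbb E\widehat\Gamma(\tau)+o_P(1/N)$. In particular, $v(\tau)>0$ with probability tending to one, and $\delta(v(\tau))\to0$. Also $b+r<\lambda_0$ and $|h|_{\mathbb H}+r|f|_{\mathbb H}\le1-\varepsilon$. So the probe is admissible with probability tending to one. As $\varepsilon$ is arbitrary, Steps 2 and 3 prove the theorem. $\square$

### 9.3. Proof of Theorem 4

Split $S_i=\bar S_i+S_i^\perp$ according to $f_1=\bar f+(f_1-\bar f)$. For large $T$, we have $N\le T^2$, and $e^{-cu}\le T^{-10}$ on $\mathcal U$.

*Part 1.* Here $\bar S_i$ is an integral of the Brownian centre of mass, independent of the $S^\perp_j$. For $s,s'\in[0,u]$, the interval $[2u+s',4u+s']$ is contained in $[s,6u+s]$. Hence

$$\mathbb E(\bar S_6-\bar S_0)(\bar S_4-\bar S_2)=4u^3/N.$$

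The blocks multiplied together in (8) are at distance at least $u$. By (a), $\mathbb E\widehat\epsilon_u=1/N+O(T^{-10})$.

By (10), $\|S^\perp_i\|_4\lesssim\sqrt u$. Each summand of (8) is therefore $O(u+u^3/N)$ in $L^2$. Summands at lag $k\ge7$ involve independent Brownian increments, and their correlation is at most $e^{-c(k-7)u}$. Consequently,

$$\|\widehat\epsilon_u-1/N\|_2\lesssim(u^{-2}+N^{-1})\sqrt{u/T}.\tag{15}$$

Let $u_*=\max(\sqrt N,\log^2T)$. For $u\le\sqrt N/2$, Chebyshev's inequality gives $\mathbb P(\widehat\epsilon_u\ge u^{-2})\lesssim u/T$. These probabilities sum to $O(\sqrt N/T)$. For the element $u$ of $\mathcal U$ in $[2u_*,4u_*)$, it gives $\mathbb P(\widehat\epsilon_u<u^{-2})\lesssim u_*/T$.

Thus, with probability tending to one, $\widehat u$ is one of at most three values in $(u_*/2,4u_*)$. By (15),

$$N\widehat\epsilon_{\widehat u}-1=O_P(\sqrt{u_*/T}).$$

Rounding at most doubles the error on $N$, and removes it with probability tending to one if $N\sqrt{u_*/T}\to0$. The latter holds when $u_*=\log^2T$, and also when $T/N^{5/2}\to\infty$. This proves part 1.

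*Part 2.* Integrating (3) over the blocks gives

$$\mathbb E\widehat\epsilon_u(f)=\int k(\lambda u)\Sigma^f(d\lambda),\qquad k(x)=\frac{(e^{-x}-e^{-3x})(1-e^{-x})^2}{2x^3}\in[e^{-3x},e^{-x}].$$

By Proposition 1 and Lemma 6,

$$\mathcal E(\bar f,k(-u\mathcal L)\bar f)\le\mathbb E\widehat\epsilon_u(f)\le\pi^N(f'^2)(N^{-1}+T^{-10}).\tag{16}$$

We next bound the variance when $\|f\|_{C^1}\le1$. Lemma 6 and (10) give, for every $u>0$,

$$\|S_i^\perp\|_4+\|\bar S_i-\mathbb E\bar S_i\|_4\lesssim\sqrt u.\tag{17}$$

By reversibility [20], $\bar f(\mathbf X_t)-\bar f(\mathbf X_0)$ is half the difference of a forward and a backward martingale, each with bracket at most $2t/N$. Together with (17), this yields

$$\|\bar S_i-\bar S_{i'}\|_4\lesssim\sqrt u\,\min(1,u/\sqrt N)\qquad\text{for }|i-i'|\le6.$$

Expand the product in (8). Terms containing a difference of $\bar S$'s are $O(u\min(1,u/\sqrt N))$ in $L^2$. By the spectral gap, averaging over $i$ reduces their standard deviation by a factor $O((\max(u,\sqrt N)/T)^{1/2})$. Their average thus has standard deviation $O(u\sqrt{u/T})$.

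The other terms have the form $\pm S_i^\perp S^\perp_{i+m}$ with $m\in\{2,4\}$. Centre the second factor conditionally on $(\mathbf X_s)_{s\le(i+1)u}$. By (10), this changes it by $O(e^{-cu})$ in $L^4$. The modified products are orthogonal when their indices differ by at least $4$. So their average also has standard deviation $O(u\sqrt{u/T})$.

Writing $Z_{j,u}=\widehat\epsilon_u(g_j)-\mathbb E\widehat\epsilon_u(g_j)$, we obtain

$$\|Z_{j,u}\|_2\lesssim j^2u^{-2}\sqrt{u/T}.\tag{18}$$

Chebyshev's inequality and the bound $(z-p)_+\le z^2/p$ now give

$$\sum_{j,\ u\le\sqrt N}\mathbb P(Z_{j,u}>p_{j,u})\lesssim\Big(\frac{\sqrt N}T\Big)^{1/2},\qquad\sum_{j,\ u>\sqrt N}\mathbb E(Z_{j,u}-p_{j,u})_+\lesssim\frac1N\Big(\frac{\sqrt N}T\Big)^{3/4}.$$

By (17) with $u=T/2$, we also have $\max_{j\le\log T}|(\widehat\pi-\pi^N)(g_j'^2)|\to0$ in probability. With (16), the maximum defining $1/\widehat N_{\rm crit}$ is thus at most $(1+o_P(1))/N$.

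For the converse, normalize $\psi$ so that $|\psi|_{\mathbb H}=1$. Choose $j$ with $|g_j-(1-2\varepsilon)\psi|_{\mathbb H}\le\varepsilon$. Then $\widehat\pi(g_j'^2)\le1$ with probability tending to one. As $\log T\le N^{1/5}$, the set $\mathcal U$ contains some $u\in[\varepsilon\sqrt N,2\varepsilon\sqrt N)$ for large $N$. Since $k(x)\ge1-3x$, Lemma 6 gives

$$\mathcal E(\bar\psi,k(-u\mathcal L)\bar\psi)\ge\mathcal E(\bar\psi)-3u\|\mathcal L\bar\psi\|_2^2\ge(1-C\varepsilon)/N.$$

The square root of the left side of (16) is a seminorm in $f$, bounded by $(\pi^N(f'^2)/N)^{1/2}$. Hence $\mathbb E\widehat\epsilon_u(g_j)\ge(1-C\varepsilon)/N$. For this pair $(j,u)$, both $p_{j,u}$ and the bound (18) are $o(1/N)$. Let $\varepsilon\to0$. $\square$

## 10. Proofs of Section 5

**Proof of Lemma 1.** We pass from the particle LSI to the limit in the manner of [8]. Assume [H2], and let $\mathcal J(\rho)$ be the norm on the right of (9). The Fisher information of $\rho^{\otimes n}$ relative to $G_n$ is at most $2n\mathcal J(\rho)^2+C_\rho$. By (a) and exchangeability,

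$$\mathcal W_2^2(\rho,\pi^n)\le n^{-1}\mathcal W_2^2(\rho^{\otimes n},G_n)\lesssim\mathcal J(\rho)^2+C_\rho/n.$$

Since $\mathcal J(\pi)=0$, this gives $\mathcal W_2(\pi^N,\pi)\lesssim N^{-1/2}$. Letting $n\to\infty$ then gives (9).

Under [H3], $G_N$ is uniformly log-concave, uniformly in $N$. The Fisher information of $\pi^{\otimes N}$ relative to it is $N\pi^{\otimes N}(|\phi+\bar x|^2)\lesssim1$. The same bound on $\mathcal W_2(\pi^N,\pi)$ follows.

In both cases, (a) applied to the coordinates of $x_1$ bounds the moments of $\pi^N$. Hence

$$|\pi^N(f)-\pi(f)|\le C_q\mathcal W_2(\pi^N,\pi).\tag{19}$$

Applying (a) to $\bar f$, for which $|\nabla\bar f|^2=\mu(|\nabla f|^2)/N$, gives the bound on $\nu(f)$. The bound involving $g$ follows from (f). $\square$

**Proof of Lemma 2.** The first limit follows from Proposition 1 and Lemma 1. Differentiating $\mathcal L\bar h=\mu(Lh)-\mu(\nabla h\cdot\nabla W\star\nu)$ gives

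$$N\nabla_1(\mathcal L+b)\bar h=-\nabla(A-b)h(x_1)-\nabla\big(\nabla h\cdot\nabla W\star\nu\big)(x_1)+\int\nabla^2W(x_1-y)\nabla h(y)\,\nu(dy).$$

By Lemma 1, the last two terms tend to zero in $L^2$. For symmetric $F$ we have $N\mathcal E(F)=\|N\nabla_1F\|_2^2$, and the second limit follows.

Since $\lambda_*\in\operatorname{spec}A$, there are approximate eigenvectors in $D(A)=D(A_0)$. Under [A], the operator $A_0-\lambda_*$ is an isomorphism from $D(A_0^2)$ onto $D(A_0)$. Its inverse has norm $(\lambda_0-\lambda_*)^{-1}$ on $\mathbb H$. Modulo constants, $D(A_0^2)$ is the $L^2(\pi)$ domain of $(-L)^{5/2}$. In this domain $C_c^\infty$ is dense, by (d) applied to $L^3$. Hence $(L+\lambda_*)C_c^\infty$ is a core for $A$, which proves the claim. $\square$

**Proof of Lemma 3.** Let $\mathbb P$ be the law of $\mathbf X$ on $[0,1]$. Define a second law $\mathbb P'$ as follows. The first two particles are independent copies of (2). Independently of them, the others start from their marginal under $G_N$ and solve (1) with the terms $j=1,2$ removed.

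Condition on $x_3,\dots,x_N$ and use the LSI for $\pi^{\otimes2}$. This bounds the initial entropy by $C\|\phi\|_2^2\lesssim1/N$. The two drifts differ in $L^2$ by $O(N^{-1/2})$ in the first two coordinates, and by $O(1/N)$ in each of the others. By (b) and Pinsker's inequality,

$$\|\mathbb P-\mathbb P'\|_{TV}\lesssim N^{-1/2}.\tag{20}$$

We may suppose $\ell_N<\lambda_0$. Let $\ell\in(\ell_N,\lambda_0)$. Choose $F$ antisymmetric in $(x_1,x_2)$, with spectrum in $[0,\ell]$ and $\|F\|_2=1$. For every $t$ we can write $F=\mathcal P_tF'$ with $\|F'\|_2\le e^{t\lambda_0}$. Hypercontractivity therefore gives $\|F\|_4\lesssim1$. The truncation $F_R$ of $F$ to $[-R,R]$ is antisymmetric, and $\|F-F_R\|_2\lesssim1/R$.

Under $\mathbb P'$, condition on the paths of particles $3,\dots,N$. An antisymmetric function is centred under $\pi^{\otimes2}$, and the pair of independent diffusions has spectral gap $\lambda_0$. Thus

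$$\mathbb E'[F_R(\mathbf X_0)F_R(\mathbf X_1)]\le e^{-\lambda_0}\big(\mathbb E'F_R^2(\mathbf X_0)\ \mathbb E'F_R^2(\mathbf X_1)\big)^{1/2}.$$

Using (20) on both sides, we obtain

$$e^{-\ell}\le\mathbb E[F(\mathbf X_0)F(\mathbf X_1)]\le e^{-\lambda_0}+C(R^{-1}+R^2N^{-1/2}).$$

Take $R=N^{1/6}$ and let $\ell\downarrow\ell_N$. $\square$

**Proof of Lemma 4.** Let $f$ be smooth with $|\nabla f|\le(1+|x|)^q$, and put $F_t=\mathcal P_t(\bar f-\pi^N(f))$. This function is symmetric. The spectral gap, Lemma 1 and interpolation give

$$\|F_t\|_8\lesssim e^{-ct}N^{-1/2},\qquad\|\nabla_1F_t\|_2=(\mathcal E(F_t)/N)^{1/2}\lesssim e^{-ct}/N.\tag{21}$$

We need the second bound with an exponent larger than $2$. The tangent flow of (1) solves

$$\dot y_i=-\nabla^2V(X^i)y_i-\frac1N\sum_j\nabla^2W(X^i-X^j)(y_i-y_j).$$

It satisfies $\frac d{dt}\sum|y_i|^4\le C\sum|y_i|^4$. When $\nabla^2W$ is bounded, this follows from Young's inequality. When $d=1$, symmetrize in $i,j$ and use $W''\ge-C$ and $(y_i-y_j)(y_i^3-y_j^3)\ge0$.

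The matrix of this linear equation is symmetric, so the transposed flow obeys the same bound. Hence $\sum_i|\nabla_iF_t|^4\le e^{Ct}\mathcal P_t\sum_i|\nabla_iF_0|^4$. Integration and exchangeability give $\|\nabla_1F_t\|_4\lesssim e^{Ct}/N$. Interpolating with (21), we find $p\in(2,4)$ such that

$$\|\nabla_1F_t\|_p\lesssim e^{-ct}/N.\tag{22}$$

Apply (c) to the martingale $M_s=F_{t-s}(\mathbf X_s)$, for which $\zeta_s=\sqrt2\,\nabla_1F_{t-s}(\mathbf X_s)$. The Burkholder, Minkowski and Hölder inequalities yield

$$\|\widehat M_t-\widehat M_0\|_p^2\lesssim\int_0^t\big(\|\nabla_1F_s\|_p^2+\|F_s\|_8^2\,\|\phi\|_8^2\big)ds\lesssim N^{-2}.$$

Since $\|\widehat M_0\|_p\lesssim e^{-ct}$, we have shown that

$$\big\|\mathbb E[\bar f(\mathbf X_t)|\mathcal F_t]-\pi^N(f)\big\|_p\lesssim N^{-1}+e^{-ct}.\tag{23}$$

Put $\phi^0=\nabla W\star(\mu-\pi^N)(x_1)$. Apply (23) to the functions $\partial^\alpha\nabla W(x-\cdot)$, and then use (f) with $Z=X_t$. This gives

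$$\|\mathbb E[\phi^0(\mathbf X_t)|\mathcal F_t]\|_2\lesssim N^{-1}+e^{-ct}.$$

By stationarity, the left side is nondecreasing in $t$, since one conditions on a longer past. It is therefore $O(1/N)$ uniformly in $t\ge0$.

At $t=0$, this conditional expectation equals $-(\nabla\log\pi^N+\nabla V+\nabla W\star\pi^N)(X_0)$. By (9), $\mathcal W_2(\pi^N,\pi)\lesssim1/N$. Finally, (19) gives $\|\phi-\phi^0\|_2\lesssim1/N$. $\square$

**Proof of Lemma 5.** For $t\le T/2$, let $\Delta_t(\xi,\xi')$ be $\widehat C_t(e^{i\xi\cdot x},e^{i\xi'\cdot x})$ minus its mean. By (a), $\mathbb E|\Delta_t|^2\lesssim(1+t)/T$. Define

$$Z_t^2=T\iint|\Delta_t(\xi,\xi')|^2(1+|\xi|)^{-2d}(1+|\xi'|)^{-2d}d\xi\,d\xi',$$

so that $\mathbb EZ_t^2\lesssim1+t$. Fourier inversion and the Cauchy-Schwarz inequality give

$$|\widehat C_t(f,g)-\mathbb E\widehat C_t(f,g)|\lesssim\frac{Z_t\|f\|_S\|g\|_S}{\sqrt T},\qquad|(\widehat\pi-\pi^N)(|\nabla f|^2)|\lesssim\frac{Z_0\|f\|_S^2}{\sqrt T}.$$

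The three kernels in $\widehat\Gamma(\tau)$ are bounded by $C|\tau|^3$ and supported in $[0,|\tau|]$. The first claim follows with

$$\Omega=C\Big(Z_0+\int_0^{T/2}Z_t(1+t)^{-2}dt\Big).$$

The same argument applies to empirical means and variances. Uniformly over $\|f\|_S\le T^{1/8}$, the numerator and denominator in $\widehat\lambda$ are thus within $O_P(T^{-1/4})$ of their values under $\pi^N$. By Proposition 1,

$$\operatorname{Var}_{\pi^N}f=\operatorname{Var}\bar f+\|f_1-\bar f\|_2^2\le(C/N+1/\ell_N)\,\pi^N(|\nabla f|^2).$$

With Lemma 3, this proves $\widehat\lambda\ge\lambda_0-o_P(1)$.

For the upper bound, let $e$ be the eigenfunction of Proposition 2, with $\pi(e^2)=1$. Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on the unit ball. Put $\chi_R=\chi(\cdot/R)$ and $e_R=\chi_Re$. Then $\pi(e_R^2)\to1$, and

$$\pi(|\nabla e_R|^2)=\lambda_0\pi(e_R^2)+\pi(e^2|\nabla\chi_R|^2),\qquad\pi(e_R)^2\le\pi(|x|>R).$$

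So the Rayleigh quotient of $e_R$ under $\pi$ is at most $\lambda_0+CR^{-2}$.

On balls of radius $O(R)$, the coefficients of $L$ and their derivatives are polynomially bounded in $R$, and $\pi\ge\exp(-R^C)$. Interior elliptic estimates give $\|e_R\|_S+\|e_R\|_{C^2}\le\exp(R^C)$ for large $R$.

Choose $R=(\log N)^c$ with $c$ so small that this bound is at most $N^{1/8}$. By Lemma 1, replacing $\pi$ by $\pi^N$ changes the numerator and denominator by $O(N^{-1/4})$. Hence $\widehat\lambda\le\lambda_0+C(\log N)^{-2c}+O_P(N^{-1/4})$. $\square$

**Proof of Lemma 6.** Up to a constant, $U=a_4x^4/4+a_2x^2/2$ with $a_4>0$. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(x)=\frac1{\pi(x)}\int_x^\infty y\,\pi(dy)=\int_0^\infty e^{-(a_4x^2+a_2)s-a_4s^2}ds.$$

Then $L\psi=-x$, and $\psi'$ is bounded, even and strictly decreasing in $x^2$. Integration by parts gives

$$\pi(\psi')=\pi(x^2)=1/\beta,\qquad\pi(x^4)=3\pi(x^2\psi')<3\pi(x^2)^2.\tag{24}$$

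Under $G_N$, let $\varphi$ be $\beta\bar x$ plus an independent centred Gaussian variable of variance $\beta/N$. Given $\varphi$, the particles are independent with law $\pi_\varphi\propto e^{\varphi x}\pi$. The density of $\varphi$ is proportional to $e^{-Ng}$, where

$$g(\varphi)=\varphi^2/(2\beta)-\log\pi(e^{\varphi x}).$$

The function $U$ is even and $U'$ is convex on $[0,\infty)$. The GHS inequality [11] therefore gives $\operatorname{Var}_{\pi_\varphi}(x)\le\operatorname{Var}_\pi(x)=1/\beta$. So $g$ is even and convex, and by (24) it is equivalent to a positive multiple of $\varphi^4$ at $0$. It follows that $\|\varphi\|_8+\|\bar x\|_8\lesssim N^{-1/4}$ and that $\pi^N\to\pi$.

A log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance [4]. For $\varphi$, this constant is $O(N^{-1/2})$. The laws $\pi_\varphi$ have a common Poincaré constant, by the Bakry-Émery criterion and bounded perturbation. Thus

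$$\mathbb E\operatorname{Var}(F|\varphi)\lesssim\mathcal E(F),\qquad\big|\partial_\varphi\mathbb E[F|\varphi]\big|^2=\operatorname{Cov}(F,N\bar x|\varphi)^2\lesssim N\operatorname{Var}(F|\varphi).$$

Together these give $\operatorname{Var}F\lesssim\sqrt N\mathcal E(F)$, and (a) yields the bound on $\bar f$. If $F$ is antisymmetric in $(x_1,x_2)$, then $\mathbb E[F|\varphi]=0$. Hence $\ell_N\ge c$.

Finally, (24) gives $\mathcal L\bar\psi=\beta\bar x\,\nu(\psi')$. The function $\varphi\mapsto\pi_\varphi(\psi')$ is smooth, even and bounded, so it differs from $\pi(\psi')$ by $O(\varphi^2)$. By conditional independence,

$$\|\nu(\psi')\|_4\lesssim N^{-1/2}+\|\varphi\|_8^2\lesssim N^{-1/2}.$$

Therefore $\|\mathcal L\bar\psi\|_2\lesssim N^{-3/4}$. $\square$
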